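# Blind Calibration with an Inexact Subspace: Tolerance and Collapse of the SVD Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a signal may lie outside the assumed subspace before the SVD gain estimate of Balzano and Nowak fails? We answer this for $n$ sensors on a periodic line or square grid, with a lowpass subspace, independent random gains and many snapshots. The signal is a flat bandlimited field plus a weak white component, with relative out-of-subspace energy $\varepsilon$. The tolerable $\varepsilon$ has order $n^{-1/2}$ on a line and $(\log n)^{-1/2}$ in the plane. Well below these levels the estimate is accurate. Well above them it concentrates on a vanishing fraction of the sensors. In the plane, when $\theta$, an explicit multiple of $\varepsilon^2\log n$, is a sufficiently small constant, the gain errors are asymptotically log-normal, and the correlation with the true gains tends to $(1-4\theta)^{1/8}$. For $\theta>4/\pi^3$ the correlation tends to zero.

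## 1 Introduction

Blind calibration estimates sensor gains from routine readings. Balzano and Nowak [1] showed that, for signals in a known subspace, the gains solve a homogeneous linear system. When the system is inconsistent, they take its smallest singular vector. They found this estimate robust in some experiments and sensitive in others, and left the explanation open.

We ask how the answer depends on the size of the network. If the subspace misses a fixed small fraction of the signal energy, can the method calibrate arbitrarily many sensors? If not, how accurate must the subspace be?

The usual approach compares the modeling error with a spectral gap. For a lowpass subspace, this guarantees accuracy when the relative mismatch $\varepsilon$ is small compared with $1/n$ on a line, or $n^{-1/2}$ in the plane. It says nothing about larger mismatch.

We make three contributions, all for the periodic model of Section 2. First, we prove that the estimate tolerates much more than the gap suggests: $\varepsilon$ may be nearly $n^{-1/2}$ on a line and $(\log n)^{-1/2}$ in the plane. Second, we prove that these orders are optimal. Far beyond them the estimate becomes orthogonal to the true gains, even with unlimited data. Third, we find the exact limiting distribution of the planar errors when $\varepsilon^2\log n$ is a small constant.

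The mechanism is simple. Under mismatch every candidate gain vector leaves a residual. A sensor with a large calibration factor gives small readings, so putting weight on it leaves a small residual. The subspace constraint resists concentrating the weight on a cluster of such sensors, but the resistance weakens as the cluster grows. Large networks contain large favorable clusters. This is the mechanism of Anderson localization, and the plane is its critical dimension for this problem.

## 2 Problem Formulation

At each time, sensor $j$ reports
$$y(j)=\frac{x(j)-\beta(j)}{\alpha(j)}+e(j),$$
where $\alpha$ and $\beta$ are the unknown gains and offsets and $e$ is noise. Let $\Pi$ be the orthogonal projection onto the assumed subspace $\mathcal S$, and let $P=I-\Pi$.

Given $k$ snapshots, put $Y_t=\operatorname{diag}(y_t)$, let $\bar Y$ be their average, and stack the matrices $P(Y_t-\bar Y)$ into $\mathbf C$. The estimate of [1] is
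$$\hat\alpha_k=\arg\min_{\|a\|_2=1}\|\mathbf Ca\|_2 .$$

We assume the following throughout.

**A1. Oversampling:** The sensors occupy $\Lambda=(\mathbb Z/N\mathbb Z)^d$, with $d\in\{1,2\}$ and $n=N^d$. The subspace is spanned by the DFT vectors whose frequencies lie in a centered cube of odd side $R$. The ratio $b=R/N$ lies in $[b_0,1-b_0]$ for a fixed $b_0>0$. We write $r=R^d$ and $\rho=r/n$.

**A2. Mismatch:** The signals are i.i.d. Gaussian vectors with any mean and with covariance
$$\Pi+\frac{\varepsilon\rho}{1-\rho}\,I,\qquad 0<\varepsilon\le\varepsilon_0,$$
where $\varepsilon_0$ is a sufficiently small constant. The noise entries are independent of the signals and are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\le1$.

**A3. Random gains:** The gains are i.i.d. and independent of the signals and noise. Their fixed density is continuous and positive on a compact interval in $(0,\infty)$, and zero elsewhere.

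In A2, the bandlimited component has energy $r$, and the fluctuation energy outside $\mathcal S$ is $\varepsilon r$. The periodic lowpass subspace and the uniform gains on $[0.5,1.5]$ simulated in [1] are of the kind described in A1 and A3.

Put
$$w=\alpha^2/\mathbb E\alpha(j)^2\in[w_-,w_+],\qquad \kappa^2=\operatorname{Var}w(j),$$
where $[w_-,w_+]$ is the support of $w(j)$. Products and quotients of vectors are entrywise. The positive constants $c,C,\varepsilon_0$ depend only on $b_0$ and the gain distribution.

The matrix $k^{-1}\mathbf C^\top\mathbf C$ is the entrywise product $\circ$ of $P$ with the sample covariance. It converges to $Q=P\circ\operatorname{Cov}(y)$ as $k\to\infty$, for fixed gains. We first study the bottom eigenvector $\hat\alpha$ of $Q$, and return to finite $k$ in Section 5.

Gains are defined up to a global factor, so we measure the angle $\angle(\hat\alpha,\alpha)$ between lines. Its sine is the relative error after the best rescaling.

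## 3 Initial Observations

### 3.1 Calibration in Noise

Put $A=\operatorname{diag}(\alpha)$, $K=\rho^{-1}\Pi\circ\Pi$ and $L=I-K$. Since $P\circ\Pi=\rho L$,
$$Q=\rho A^{-1}(L+\varepsilon I)A^{-1}+\sigma^2(1-\rho)I. \tag{1}$$
Thus noise only shifts the spectrum of $Q$ and has no effect on $\hat\alpha$.

The matrix $K$ is symmetric, nonnegative and translation invariant. Its rows sum to one, and its entries between neighboring sensors are positive. Its eigenvalue at frequency $m$ is $\prod_{\nu\le d}\phi(m_\nu)$, where, for $|m_\nu|\le N/2$,
$$\phi(m_\nu)=1-\min(|m_\nu|,R,N-R)/R .$$
The eigenvalues $\lambda(m)$ of $L$ therefore satisfy $c\|m\|_1/N\le\lambda(m)\le\|m\|_1/R$. So $L$ behaves like the square root of a Laplacian, with spectral gap of order $1/N$.

### 3.2 Calibration under Mismatch

By (1), the ratio $\psi=\hat\alpha/\alpha$ minimizes $f^\top(L+\varepsilon I)f/\sum_j w(j)f(j)^2$. If $\mu$ is the minimum, then
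$$H:=L+\varepsilon I-\mu\operatorname{diag}(w)\succeq0,\qquad H\psi=0. \tag{2}$$
Hence the vector of multiplicative errors is the ground state of a random Schrödinger operator, whose potential is made of the gains themselves.

By the Perron–Frobenius theorem, $\psi$ is unique up to scale and may be taken positive. We write $\psi=e^h$, with $\sum_jh(j)=0$. Summing the entries of $H\psi=0$ gives
$$\frac{\mu}{\varepsilon}=\frac{\sum_j\psi(j)}{\sum_j w(j)\psi(j)}\in[1/w_+,1/w_-]. \tag{3}$$

Formally, $h\approx\varepsilon L^{-1}(w-1)$ on the nonzero frequencies. The mean square of this approximation is of order $\varepsilon^2n$ on a line. In the plane it is asymptotic to
$$\theta_n=2\rho\kappa^2\varepsilon^2\log n .$$
This calculation is only a guide. At the levels of interest, the perturbation $\varepsilon$ is far larger than the gap $1/N$.

## 4 Gain Calibration under Mismatch

### 4.1 Tolerance and Collapse

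Define
$$\varepsilon_n=n^{-1/2}\quad(d=1),\qquad \varepsilon_n=(\log n)^{-1/2}\quad(d=2).$$
Probabilities in this section are over the gains.

**Theorem 1.** *Under A1–A3, $\ \mathbb E\sin\angle(\hat\alpha,\alpha)\le C\varepsilon/\varepsilon_n$.*

**Theorem 2.** *Under A1–A3:*

*(a) If $d=1$, then $\mathbb E\cos\angle(\hat\alpha,\alpha)\le C(n\varepsilon^2)^{-c}$.*

*(b) If $d=2$ and $\varepsilon\ge C\varepsilon_n$, then $\mathbb E\cos\angle(\hat\alpha,\alpha)\le Cn^{-c}$.*

*(c) If $d=2$, $n\to\infty$ and $\liminf\theta_n>4/\pi^3$, then $\mathbb E\cos\angle(\hat\alpha,\alpha)\to0$.*

All proofs are in the Appendix. Together these theorems determine the tolerance up to a constant factor. In particular, any fixed mismatch in $(0,\varepsilon_0]$ defeats the estimate on a large enough network.

Because $\hat\alpha$ is positive, the cosine is comparable to $\|\hat\alpha\|_1/(\sqrt n\|\hat\alpha\|_2)$. When it tends to zero, almost all the energy of $\hat\alpha$ lies on $o(n)$ sensors. The collapse is a property of the estimator: if $\sigma$ is known, the variances of the readings still determine the gains.

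### 4.2 Planar Networks

In the plane we can describe the error while it is of constant size.

**Theorem 3.** *Assume A1–A3 with $d=2$. There is $\theta_0>0$, depending only on $b_0$ and the gain distribution, with the following property. Suppose that $n\to\infty$ and $\theta_n\to\theta\in(0,\theta_0]$. Then the empirical distribution of the log-errors $h(j)$ converges weakly, in probability, to*
$$\mathcal N\big(0,\,-\tfrac14\log(1-4\theta)\big).$$
*Moreover, in probability,*
$$\cos\angle(\hat\alpha,\alpha)\to(1-4\theta)^{1/8}.$$

The limit depends on the bandwidth and the gain distribution only through $\theta$. The limiting variance is $\theta+2\theta^2+\cdots$, which exceeds the first-order prediction. Errors at short distances amplify the disorder seen at longer distances.

The formula is singular at $\theta=1/4$, but it cannot hold that far. By Theorem 2(c), rare clusters have already caused a collapse once $\theta>4/\pi^3\approx0.129$.

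## 5 Finitely Many Snapshots

**Corollary 4.** *Assume A1–A3, $n\to\infty$ and $k/(N^2(\log n)^{2d+1})\to\infty$. Then, in probability, $\cos\angle(\hat\alpha_k,\alpha)$ tends to*

- *$1$, if $\varepsilon/\varepsilon_n\to0$;*
- *$0$, if $d=1$ and $n\varepsilon^2\to\infty$, or if $d=2$ and $\liminf\theta_n>4/\pi^3$;*
- *$(1-4\theta)^{1/8}$, under the hypotheses of Theorem 3.*

In the plane, this number of snapshots is within logarithmic factors of the $5r$ used in the simulations of [1].

## 6 Related Work

Li, Lee and Bresler [2] found the number of snapshots needed for exact recovery with a generic subspace. Error bounds for least squares and spectral estimates were proved by Ling and Strohmer [3] and by Li, Lee and Bresler [4]. Those bounds concern random sensing matrices and rest on a spectral gap. Lipor and Balzano [5] proposed total least squares for errors in the subspace. Theorem 1 applies where the perturbation exceeds the gap by a power of $n$, and Theorem 2 gives the matching failure result.

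Physicists have predicted that band-edge disorder is critical when the dimension is twice the order of the operator [6]. Merkl and Wüthrich [7] proved a transition for the principal eigenvalue of the Laplacian in a weakened Poissonian potential. Gebert and Rojas-Molina [8] proved Lifshitz tails for fractional operators. Our proof of Theorem 2 adapts the classical Lifshitz cluster argument, the IMS localization formula and Wegner's averaging idea [9].

The closest mathematical results concern the Laplacian in its own critical dimension, four. Gabriel and Rosati [10] found Gaussian limits for each term in the expansion of the Green's function. Deng and Shen [11] proved Gaussian fluctuations of the Green's function itself at small coupling. Both use renormalized diagrams, and neither describes the ground state. Theorem 3 gives the law of the ground state for a different critical operator, without a diagram expansion. Its nearest analogue is the log-normal limit of Caravenna, Sun and Zygouras [12] for directed polymers, where no renormalization is needed.

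We borrow the use of sensitivity estimates from stochastic homogenization [13], the Gaussian rotation of Maurey and Pisier [14], and the form of Stein's method in [15].

## 7 Extensions and Future Work

We have not determined the sharp planar threshold. The constant $\theta_0$ is not explicit, and the range $\theta_0<\theta\le4/\pi^3$ remains open. On a line, we have not found the limiting error when $n\varepsilon^2$ is constant.

The proofs use periodicity and the nonnegativity of $K$. Boundaries, irregular deployments and general signal spectra would need further ideas. We report no experiments, and the planar limits may be approached slowly.

## 8 Conclusions

In this model, noise of equal variance leaves the limiting SVD estimate unchanged, while subspace mismatch turns the spread of the gains into a random potential. The resulting tolerance decays polynomially with the number of sensors on a line, and only logarithmically in the plane. Success on a small network therefore does not guarantee success on a large one with the same relative mismatch.

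## References

[1] L. Balzano and R. Nowak. Blind calibration of networks of sensors: Theory and algorithms. Book chapter, May 2007.

[2] Y. Li, K. Lee and Y. Bresler. Optimal sample complexity for blind gain and phase calibration. arXiv:1512.07293.

[3] S. Ling and T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. arXiv:1611.04196.

[4] Y. Li, K. Lee and Y. Bresler. Blind gain and phase calibration via sparse spectral methods. arXiv:1712.00111.

[5] J. Lipor and L. Balzano. Robust blind calibration via total least squares. *ICASSP*, 2014.

[6] A. Rodríguez et al. Anderson transition in low-dimensional disordered systems driven by long-range nonrandom hopping. *Phys. Rev. Lett.* 90, 2003.

[7] F. Merkl and M. Wüthrich. Phase transition of the principal Dirichlet eigenvalue in a scaled Poissonian potential. *Probab. Theory Related Fields* 119, 2001.

[8] M. Gebert and C. Rojas-Molina. Lifshitz tails for the fractional Anderson model. arXiv:1910.02077.

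[9] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.

[10] S. Gabriel and T. Rosati. Fluctuations in the weakly coupled 4D Anderson Hamiltonian. arXiv:2602.22509.

[11] Y. Deng and H. Shen. The four-dimensional Anderson model: a case study for critical SPDEs. arXiv:2607.10105.

[12] F. Caravenna, R. Sun and N. Zygouras. Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* 27, 2017.

[13] A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* 39, 2011.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[15] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

[16] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.

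[17] E. Lieb. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Ann. of Math.* 118, 1983.

## Appendix

### Preliminaries

Norms $\|\cdot\|_p$ use counting measure, and $|z|$ is the sup-norm distance from $0$ on the torus. Put $\Delta_zf(i)=f(i+z)-f(i)$. For an integer $\tau\ge0$, let $K_\tau$ be the convolution kernel of $K^\tau$, and write $K(z)=K_1(z)$. Set
$$\ell=\tau+1,\qquad \omega_\tau(i)=\prod_{\nu\le d}\frac{\ell}{(\ell+|i_\nu|)^2},\qquad U_\tau=K^\tau L .$$

For a standard Gaussian vector $\gamma$ and a Lipschitz function $X$, we use the Poincaré inequality $\operatorname{Var}X\le\mathbb E\|\nabla X\|_2^2$ and the concentration bound
$$\mathbb P(|X-\operatorname{med}X|>x)\le2e^{-x^2/(2\operatorname{Lip}(X)^2)}.$$
If $\gamma^t=t\gamma+\sqrt{1-t^2}\,\gamma'$ with $\gamma'$ an independent copy, and $Z$ is also Lipschitz, Gaussian integration by parts gives
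$$\operatorname{Cov}(X(\gamma),Z(\gamma^t))=\int_0^t\mathbb E\langle\nabla X(\gamma),\nabla Z(\gamma^{t'})\rangle\,dt'. \tag{4}$$

**Lemma 1.** *For $\tau\le N$,*
$$K_\tau\le C\omega_\tau,\qquad|\Delta_zK_\tau(i)|\le C\min(1,|z|/\ell)\,\big(\omega_\tau(i)+\omega_\tau(i+z)\big).$$
*For $\tau\ge N$,*
$$|K_\tau-1/n|\le Cn^{-1}e^{-c\tau/N},\qquad |\Delta_zK_\tau|\le C(|z|/N)\,n^{-1}e^{-c\tau/N}.$$
*In particular, $\sum_{|z|\ge s}K(z)\le C/s$.*

*Proof.* We have $K_\tau(i)=\prod_\nu F_\tau(i_\nu)$, where $F_\tau$ has DFT $\phi^\tau$. Since $0\le\phi(m)\le e^{-c|m|/N}$, summing the Fourier series proves the bounds for $\tau\ge N$. For $\tau\le N$, it gives $F_\tau\le C/\ell$ and $|\Delta_1F_\tau|\le C/\ell^2$.

Two summations by parts bound a function with DFT $\hat u$ by $CN|i|^{-2}\sum_m|\Delta^2\hat u(m)|$, where $\Delta^2$ is the centered second difference. The sequence $\phi^\tau$ is convex on $\{0,\dots,N\}$, with slopes at most $\tau/R$ in absolute value. So the sum is at most $C\tau/N$ for $\hat u=\phi^\tau$.

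For $\hat u=(e^{2\pi\mathrm im/N}-1)\phi^\tau$, the sum is at most $C/N$ by the product rule. Here we use $\sum|\Delta_1\phi^\tau|\le2$ and
$$\sum_m|m|\,|\Delta^2\phi^\tau|=\sum_m\phi^\tau\Delta^2|m|\le2 .$$
Thus $F_\tau(i)\le C\ell/(\ell+|i|)^2$ and $|\Delta_1F_\tau(i)|\le C/(\ell+|i|)^2$. Take products, and telescope when $|z|\le\ell$. □

For a cube $B$ in the torus, let $f_B$ be the average of $f$ on $B$. Define the bounded mean oscillation seminorm
$$\|f\|_*=\max_B\big(\operatorname{avg}_B|f-f_B|^2\big)^{1/2}.$$
The John–Nirenberg inequality [16] states that $\operatorname{avg}_B\exp(c|f-f_B|/\|f\|_*)\le C$.

**Lemma 2.** *If $\|h\|_*\le\delta$ and $\tau\le N$, then*
$$|K^\tau h(i)-K^\tau h(j)|\le C\delta\log(2+|i-j|/\ell),$$
$$\sum_i\omega_\tau(i-j)\,e^{c|h(i+z)-K^\tau h(j)|/\delta}\le C(1+|z|/\ell)^{1/2}.$$

*Proof.* Cover the torus, with bounded overlap, by cubes of side $\min(\ell,N)$. On each, $\omega_\tau$ is comparable to a constant. By repeated doubling, the averages of $h$ on two such cubes at distance $D$ differ by at most $C\delta\log(2+D/\ell)$.

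Since $\sum_i\omega_\tau(i)(1+|i|/\ell)^{1/2}\le C$, the value $K^\tau h(j)$ is within $C\delta$ of the average on a cube containing $j$. This gives the first bound. Applying John–Nirenberg on each cube and summing gives the second. □

Let $p=2$ if $d=1$, and let $p\in\{3/2,2,3\}$ if $d=2$. Define $q$ by $1/q=1/p-1/(2d)$, and put
$$[f]_q=\max_{0\le\tau\le N}\ell^{1/2}\|U_\tau f\|_q,$$
$$\mathcal E_\psi(\varphi,f)=\tfrac12\sum_{i,z}K(z)\psi(i)\psi(i+z)\,\Delta_z\varphi(i)\,\Delta_zf(i).$$
Primes on exponents denote Hölder conjugates.

**Lemma 3.** *(a) For every $f$ and every $\tau\ge0$,*
$$\|\Delta_zf\|_q\le C|z|^{1/2}[f]_q,\qquad\|U_\tau f\|_\infty\le C\ell^{-d/p}e^{-c\tau/N}[f]_q .$$
*If $p=2$, then also $\|f\|_*\le CN^{1-d/2}[f]_q$.*

*(b) There is $\delta_0>0$ with the following property. If $\psi=e^h$, $\|h\|_*\le\delta_0$, and $\mathcal E_\psi(\varphi,f)=\langle\psi^2\varphi,v\rangle$ for all $\varphi$, then $[f]_q\le C\|v\|_p$.*

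*Proof.* (a) For $\tau\le2N$, write $U_\tau f=K_{\lceil\tau/2\rceil}*U_{\lfloor\tau/2\rfloor}f$. For $\tau>2N$, write $U_\tau f=(K_{\tau-N}-1/n)*U_Nf$. Lemma 1 and Young's inequality give the second bound, and also
$$\|\Delta_zU_\tau f\|_q\le C\min(1,|z|/\ell)\,\ell^{-1/2}[f]_q .$$
Summing over $\tau$ gives the first bound, because $f-f_\Lambda=\sum_{\tau\ge0}U_\tau f$. For $p=2$, the oscillation on a cube of side $s$ is at most $Cs^{-d/q}\max_{|z|\le s}\|\Delta_zf\|_q\le Cs^{1-d/2}[f]_q$.

(b) Fix $j$ and $\tau\le N$, and take $\varphi=K_\tau(\cdot-j)$. For any constant multiple $\Psi$ of $\psi$, put $E_z(i)=1-\Psi(i)\Psi(i+z)$. Since $U_\tau f(j)=\mathcal E_1(\varphi,f)$,
$$U_\tau f(j)=\langle\Psi^2\varphi,v\rangle+\tfrac12\sum_zK(z)\sum_iE_z(i)\,\Delta_z\varphi(i)\,\Delta_zf(i). \tag{5}$$
Choose $\Psi=\exp(h-K^\tau h(j))$. For small $\delta_0$, Lemma 2 gives
$$\sum_i\omega_\tau(i-j)\Psi(i)^6\le C,\qquad\Big(\sum_i\omega_\tau(i-j)E_z(i)^2\Big)^{1/2}\le C\delta_0(1+|z|/\ell)^{1/4}.$$
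The second estimate uses $|1-e^x|\le C\delta_0e^{c|x|/(4\delta_0)}$.

By Hölder's inequality, the first term of (5) is at most $C(\omega_\tau*|v|^p)^{1/p}(j)$. By Young's inequality, this has $q$-norm at most $C\ell^{-1/2}\|v\|_p$.

In the second term, apply Lemma 1. Its two weights contribute equally, by the substitution $(i,z)\mapsto(i+z,-z)$. Since $q'\le2$, Hölder's inequality bounds the term by
$$C\delta_0\sum_zK(z)\min(1,|z|/\ell)\,(1+|z|/\ell)^{1/4}\,(\omega_\tau*|\Delta_zf|^q)^{1/q}(j). \tag{6}$$
For $q=\infty$, the last factor means $\|\Delta_zf\|_\infty$.

Take the $q$-norm in $j$ and use part (a). The shell $|z|\asymp s$ contributes at most $C\delta_0\ell^{-1/2}[f]_q$, multiplied by $(s/\ell)^{1/2}$ if $s\le\ell$ and by $(\ell/s)^{1/4}$ otherwise. Summing over dyadic $s$ yields $[f]_q\le C\|v\|_p+C\delta_0[f]_q$. For small $\delta_0$, the last term can be absorbed. □

We fix $\delta_0$ small enough that Lemma 2 also controls every exponential moment used below.

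By A3, we can write $w(j)=T(\gamma(j))$, with $\gamma$ standard Gaussian and $T$ continuously differentiable, $0<T'\le C$. The ground state is simple, so $h$ is a $C^1$ function of $(\gamma,\varepsilon)$. Let $f=Dh[\xi]$ and $\dot\mu$ denote derivatives with respect to $\gamma$ in the direction $\xi$. Differentiating $H\psi=0$ and pairing with $\psi\varphi$ gives
$$\mathcal E_\psi(\varphi,f)=\langle\psi^2\varphi,v\rangle,\qquad v=\mu T'(\gamma)\xi+\dot\mu w. \tag{7}$$

Let $\mathcal G=\{\|h\|_*\le\delta_0\}$. On $\mathcal G$, taking $\varphi=1$ and using (3), Hölder and John–Nirenberg gives $|\dot\mu|\le C\varepsilon n^{-1/p}\|\xi\|_p$. Hence
$$[Dh[\xi]]_q\le C\varepsilon\|\xi\|_p\qquad\text{on }\mathcal G. \tag{8}$$

For $d=2$, put $g_{\tau,j}=\nabla_\gamma(U_\tau h)(j)$. By (8), Lemma 3(a) and duality, $\|g_{\tau,j}\|_{p'}\le C\varepsilon\ell^{-2/p}e^{-c\tau/N}$. Pair the exponents $3/2$ and $3$. For any $\gamma,\tilde\gamma\in\mathcal G$ and $\tau'\le\tau$, we get
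$$|\langle g_{\tau',j}(\gamma),g_{\tau,j}(\tilde\gamma)\rangle|\le C\varepsilon^2(\tau'+1)^{-2/3}\ell^{-4/3}e^{-c\tau/N}. \tag{9}$$
Summing shows that on $\mathcal G$, for every $\tau$,
$$\|\nabla h(j)\|_2^2+\|\nabla(h-K^\tau h)(j)\|_2^2\le C\varepsilon^2\log n. \tag{10}$$

### Theorem 1

*Proof.* Put $a=\varepsilon/\varepsilon_n$. We may assume $a\le c_1$ for a small constant $c_1$, since otherwise the claim is trivial.

**Step 1.** For fixed $\gamma\in\mathcal G$ and standard Gaussian $\xi$, we claim that $f=Dh[\xi]$ satisfies $\mathbb E_\xi\|f\|_*\le Ca$.

If $d=1$, then (8) and Lemma 3(a) show that $\Delta_zf(i)$ has variance at most $C\varepsilon^2|z|$. Dyadic chaining gives $\mathbb E_\xi\|f\|_\infty\le C\varepsilon\sqrt N$.

If $d=2$, then by (10) the oscillation of $f$ on each cube has mean at most $Ca$. By (8) and Lemma 3(a), it is $C\varepsilon$-Lipschitz in $\xi$. Concentration and a union bound over at most $n^2$ cubes prove the claim.

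**Step 2.** Suppose that
$$\mathbb P(\|h\|_*\le\delta_0/2)\ge1/2. \tag{11}$$
Let $\gamma,\tilde\gamma$ be independent, and put $\gamma_t=\gamma\cos t+\tilde\gamma\sin t$. For each $t$, the vectors $\gamma_t$ and $\dot\gamma_t$ are independent and standard Gaussian. By Step 1,
$$\Xi=\int_0^{\pi/2}1_{\mathcal G}(\gamma_t)\,\|Dh(\gamma_t)[\dot\gamma_t]\|_*\,dt$$
has mean at most $C_1a$.

By (11), there is $\gamma^0$ such that $h^0=h(\gamma^0)$ has $\|h^0\|_*\le\delta_0/2$ and $\mathbb E[\Xi\mid\gamma=\gamma^0]\le2C_1a$. With conditional probability at least $3/4$, we have $\Xi\le8C_1a<\delta_0/2$. In that case the path cannot reach the boundary of $\mathcal G$, so $\|h(\tilde\gamma)-h^0\|_*\le\Xi$. Therefore
$$\mathbb P(\|h-h^0\|_*\le8C_1a)\ge3/4 .$$

The law of $h$ is translation invariant, so the same holds for every translate of $h^0$. Any two of these events intersect. Hence $h^0$ is within $16C_1a$ of each of its translates, and averaging the translates gives $\|h^0\|_*\le16C_1a$. Thus (11) implies
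$$\mathbb P(\|h\|_*\le24C_1a)\ge3/4. \tag{12}$$

**Step 3.** Fix $n$, and take $c_1$ so that $24C_1c_1\le\delta_0/4$. Consider the set of $\varepsilon\in(0,c_1\varepsilon_n]$ for which (11) holds. It is relatively closed by continuity of $h$, and relatively open by (12). It is nonempty because $h\to0$ as $\varepsilon\to0$. So (12) holds throughout the interval.

By (8) and Lemma 3(a), the function $\min(\|h\|_*,\delta_0)$ is $C\varepsilon N^{1-d/2}$-Lipschitz in $\gamma$. Concentration and (12) now give
$$\mathbb E\min(\|h\|_*,\delta_0)\le Ca,\qquad\mathbb P(\|h\|_*\ge\delta_0/2)\le2\exp\!\big(-c\,\varepsilon^{-2}N^{d-2}\big). \tag{13}$$
On $\mathcal G$, John–Nirenberg gives
$$\sin\angle(\hat\alpha,\alpha)\le C\big(\operatorname{avg}_\Lambda(e^h-1)^2\big)^{1/2}\le C\|h\|_*.$$
Off $\mathcal G$ the sine is at most one. The first bound in (13) completes the proof. □

### Theorem 2

*Proof.* We prove the bounds for all approximate minimizers. Put
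$$\Theta=\max\{\|f\|_1^2/n:\ \|f\|_2=1,\ f^\top Hf\le1/N\}.$$
Every such $f$ satisfies $\cos^2\angle(Af,\alpha)\le C\Theta$, so it suffices to bound $\mathbb E\Theta$.

**Step 1: Part (a).** We may assume that $X=n\varepsilon^2$ is large. Put $M=\lceil\sqrt X\rceil$ and $l=n/M$. Choose $C/l$-Lipschitz functions $\chi_1,\dots,\chi_M$ with $\sum\chi_m^2=1$, supported on arcs $I_m$ of length $O(l)$, such that only consecutive arcs meet.

Let $\mu_m\ge\mu$ be the minimum of the quotient in Section 3.2 over vectors supported on $I_m$. For $f$ as above, Lemma 1 gives
$$\sum_m(\chi_mf)^\top H(\chi_mf)=f^\top Hf+\tfrac12\sum_{i,z}K(z)f(i)f(i+z)\sum_m(\Delta_z\chi_m(i))^2\le C/l .$$
Hence $\sum_m(\mu_m-\mu)\|\chi_mf\|_2^2\le C/l$.

Put $D=X^{1/16}$, and call an arc *low* if $\mu_m\le\mu+D/l$. The energy of $f$ outside the low arcs is at most $C/D$. If there are $Z$ low arcs, then $\Theta\le C(Z/M+1/D)$. Values of $\mu_m$ on disjoint arcs are independent, and any two low values differ by at most $D/l$. So
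$$\mathbb EZ^2\le3M+M^2\sup_{m,\,|J|=2D/l}\mathbb P(\mu_m\in J), \tag{14}$$
where $J$ ranges over intervals.

To bound this probability, write $w(i)=T_0(u_i)$, with $u_i$ uniform on $[0,1]$ and $T_0'\ge c$. Let $\psi_m$ be the unit minimizer on $I_m$, and let $\mathcal D=\sum_{i\in I_m}u_i(1-u_i)\partial_{u_i}$. Differentiating the eigenvalue gives
$$-\mathcal D\mu_m\ge c\varepsilon\sum_iu_i(1-u_i)\psi_m(i)^2 .$$
Testing with $\chi_m$ shows $\mu_m\le C\varepsilon$, so $\psi_m^\top L\psi_m\le C\varepsilon$. The bounds on $\lambda$ and Parseval's identity give $\|\Delta_z\psi_m\|_2^2\le C|z|\varepsilon$. Thus $\|\Delta_z\psi_m\|_2\le1/4$ for $|z|\le s:=\lfloor c/\varepsilon\rfloor$. We take $\varepsilon_0$ small enough that $s\ge16$.

Put $\eta=X^{-1/8}/32$ and $\mathcal U=\{i:u_i(1-u_i)\ge\eta\}$. Except with probability $Cl(16\eta)^{s/2}\le CX^{-1/2}$, every window of $s$ sites starting in $I_m$ has at least half its sites in $\mathcal U$. Averaging over shifts, some translate of $\psi_m$ by less than $s$ then has half its energy on $\mathcal U$. It follows that $\|\psi_m1_{\mathcal U}\|_2\ge2^{-1/2}-1/4$, and so $-\mathcal D\mu_m\ge c\varepsilon\eta$.

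Let $\Phi(x)=|J\cap(-\infty,x]|$. Integration by parts on the unit cube gives
$$\mathbb E\big[1_J(\mu_m)(-\mathcal D\mu_m)\big]=\mathbb E\Big[\Phi(\mu_m)\sum_{i\in I_m}(1-2u_i)\Big]\le C|J|\sqrt l .$$
Therefore $\mathbb P(\mu_m\in J)\le CD/(\varepsilon\eta\sqrt l)+CX^{-1/2}\le CX^{-1/16}$. By (14), $\mathbb E\Theta\le CX^{-1/32}$.

**Step 2: A criterion.** Call a probability vector $\pi$ *admissible* if $\|H\pi\|_1\le2N^{-1/2}$. If a set $\Omega$ satisfies $\pi(\Omega)\ge m_0>0$ for every admissible $\pi$, then
$$\Theta\le2N^{-1/2}+2|\Omega|/(nm_0^2). \tag{15}$$

To see this, put $\varphi=(H+I/N)^{-1}\mathbf 1$. This vector is nonnegative, because $H+I/N$ is positive definite with nonpositive off-diagonal entries. Also $|f|^\top H|f|\le f^\top Hf$. Cauchy–Schwarz therefore gives $\Theta\le2\|\varphi\|_1/(nN)$.

If $\|\varphi\|_1\le n\sqrt N$, we are done. Otherwise $\varphi/\|\varphi\|_1$ is admissible, and
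$$m_0^2\|\varphi\|_1^2\le|\Omega|\,\|\varphi\|_2^2\le|\Omega|N\|\varphi\|_1 .$$
This proves (15).

**Step 3: Part (b).** Let $s$ be the largest integer with $s^2\log(\varepsilon s)\le\frac14\log n$, and put $\eta=1/(\varepsilon s)$. Taking $\varepsilon/\varepsilon_n$ large makes $\eta$ as small as we wish. It also ensures $s\le\sqrt{\log n}$ and $s^2\log(1/\eta)\ge\frac18\log n$.

A square of side $s$ has $w\ge w_+-\eta$ throughout with probability at least $(c\eta)^{s^2}\ge n^{-1/2}$. Such a square exists except with probability $\exp(-c\sqrt n/\log n)$. A tent function $f$ on it satisfies $f^\top Lf\le C\|f\|_2^2/s$. By (2) and (3), we then have $0\le\mu w_+-\varepsilon\le C/s$.

Let $\pi$ be admissible. Summing the entries of $H\pi$ gives $\mu\langle\pi,w_+-w\rangle\le C/s$, and consequently $\|L\pi\|_1\le C/s$.

For a large constant $D$, put $\chi=1_{\{w\ge w_+-D\eta\}}$ and $\tau=\lfloor s/D\rfloor$. Then
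$$\langle\pi,1-\chi\rangle\le C/D,\qquad\|\pi-K^\tau\pi\|_1\le\tau\|L\pi\|_1\le C/D .$$
Thus $\langle\pi,K^\tau\chi\rangle\ge3/4$, and $\Omega=\{K^\tau\chi\ge1/2\}$ has $\pi(\Omega)\ge1/2$.

The variable $K^\tau\chi(j)$ is a weighted sum of independent indicators. Its weights are at most $C\tau^{-2}$ and its mean is at most $CD\eta$. Chernoff's bound gives $\mathbb P(j\in\Omega)\le(CD\eta)^{c\tau^2}\le n^{-c'}$ once $\eta$ is small enough. Now apply (15).

**Step 4: Part (c).** By part (b), we may assume that $\varepsilon\asymp(\log n)^{-1/2}$. For a function $f_0$ on $\mathbb R^2$, put
$$\mathcal J(f_0)=(2\pi)^{-2}\int\|\xi\|_1|\hat f_0(\xi)|^2\,d\xi .$$
The Sobolev extremal $f_0(x)=(1+\|x\|_2^2)^{-1/2}$ of [17] has $\hat f_0(\xi)=2\pi e^{-\|\xi\|_2}/\|\xi\|_2$. Hence $\mathcal J(f_0)=4$ and $\|f_0\|_4^4=\pi$. Smooth compactly supported functions are dense in $\dot H^{1/2}(\mathbb R^2)\subset L^4$. We may therefore choose such an $f_0$ with
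$$\liminf\sqrt{\theta_n}>\mathcal J(f_0)/(2\pi\|f_0\|_4^2). \tag{16}$$

Put $s=\varepsilon^{-6/5}$ and $f(i)=f_0(i/s)$. Since $\lambda(m)\le\|m\|_1/R$,
$$f^\top Lf\le(1+o(1))\,s\,\mathcal J(f_0)/(2\pi b).$$
The sum $\sum(w-1)f^2$ has bounded independent terms and variance $(1+o(1))\kappa^2s^2\|f_0\|_4^4$. There are $n^{1-o(1)}$ disjoint translates of $f$, and $\sqrt{\log n}=o(s)$. By the moderate deviation principle, with probability tending to one some translate satisfies
$$\sum(w-1)f^2\ge(1-o(1))\,\kappa s\|f_0\|_4^2\sqrt{2\log n}.$$
Using this translate in the quotient, (16) gives $\mu\le\varepsilon-c/s$.

For admissible $\pi$, summing $H\pi$ now gives $\langle\pi,w-1\rangle\ge c\varepsilon^{1/5}$. Also $\|L\pi\|_1\le C\varepsilon$. With $\tau=\lceil\varepsilon^{-1/2}\rceil$, it follows that $\langle\pi,K^\tau(w-1)\rangle\ge2c'\varepsilon^{1/5}$.

So $\Omega=\{K^\tau(w-1)\ge c'\varepsilon^{1/5}\}$ has $\pi(\Omega)\ge c\varepsilon^{1/5}$. Hoeffding's inequality gives $\mathbb P(j\in\Omega)\le\exp(-c\varepsilon^{-3/5})$. By (15), $\mathbb E\Theta\to0$. □

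### Theorem 3

*Proof.* Take $\theta_0<1/4$ small enough that the probability in (13) is at most $n^{-100}$. Multiply $h$ by a Lipschitz cutoff of $\|h\|_*$ that equals one on $[0,\delta_0/2]$ and zero on $[\delta_0,\infty)$. We keep the name $h$ for the result.

The new field is Lipschitz in $\gamma$, stationary and centered, and it always satisfies $\|h\|_*\le\delta_0$. Equations (7)–(10) hold for it outside an event of probability $n^{-100}$. Since $\|h\|_\infty\le C\delta_0\log n$, all the integrands below are $O(n^{20})$. That event contributes negligibly to each expectation, and we omit it.

Put $V_\tau=h-K^\tau h=\sum_{\tau'<\tau}U_{\tau'}h$. Lemma 2 and stationarity give
$$\mathbb Ee^{100|V_\tau(j)|}\le C\quad(\tau\le N),\qquad m_\tau:=\mathbb Ee^{V_\tau(j)}\in[1,C]. \tag{17}$$
By Poincaré's inequality, (8) and Lemma 3(a), each of the following is $O(\varepsilon)$ in $L^2$:
$$V_\tau(j)-V_{\tau'}(j)\ \ (\tau\asymp\tau'),\qquad h(j)-V_N(j),\qquad\Delta_zK^\tau h(j)\ \ (|z|=O(\ell)). \tag{18}$$
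For the last one, use $\|\Delta_zK^\tau f\|_\infty\le\|K_\tau\|_{4/3}\|\Delta_zf\|_4$. Below, a tilde denotes evaluation at $\gamma^t$.

**Step 1: Spatial averages concentrate.** Let $Z(i)=\Phi(V_\tau(i),\tilde V_\tau(i+z))$, where $|\Phi|+|\nabla\Phi|\le Ce^{2|x_1|+2|x_2|}$. Let $\zeta(i)$ be a bounded function of $(\gamma(i),\gamma^t(i))$, and let $\nu$ be deterministic with $|\nu|\le C\omega_\tau$. We claim that, as $\tau\to\infty$ with $\tau\le N$,
$$\sum_i\nu(i)Z(i)\zeta(i)=\mathbb EZ(0)\,\mathbb E\zeta(0)\sum_i\nu(i)+o(1)\quad\text{in }L^1, \tag{19}$$
uniformly in $\nu$ and $z$.

First let $\zeta=1$. We have $\|(I-K^\tau)f\|_4\le C\tau^{1/2}[f]_4$ and $\omega_\tau\le C\tau^{-2}$. By (8) and Hölder, the gradient of the sum has norm at most $C\varepsilon(\sum\omega_\tau|\nabla\Phi|^{4/3})^{3/4}$. Poincaré and (17) show that its variance is $O(\varepsilon^2)$.

Next let $\zeta$ be centered. Tile the torus by boxes with sides between $D$ and $2D$, for fixed $D$. By (17) and (18), we may replace $Z$ on each box by its value at a corner. By independence, the sum of $\nu\zeta$ over a box has $L^2$ norm at most $CD^{-1}\sum_{\rm box}\omega_\tau$. Cauchy–Schwarz bounds the total by $C/D+o(1)$. Letting $D\to\infty$ proves (19).

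Taking $\tau=N$ in (19), and using (3) and (18), gives $\mu/\varepsilon\to1$ in probability.

**Step 2: Fine errors decorrelate.** Fix $\eta>0$, and put $\nu(z)=\tau K(z)1_{\{|z|\ge\eta\tau\}}$. We claim that
$$\sum_z\nu(z)\,\big|\operatorname{Cov}(e^{V_\tau(0)},e^{V_\tau(z)})\big|\le C_\eta\varepsilon. \tag{20}$$
By (4), the covariance equals
$$\int_0^1\mathbb E\big[e^{V_\tau(0)+\tilde V_\tau(z)}\,(I-K^\tau)f(z)\big]\,dt,\qquad f=Dh(\gamma^t)[\nabla V_\tau(0)].$$
Equations (8) and (10) give $[f]_4\le C\varepsilon$.

By Lemma 1, $\nu$ has mass at most $C_\eta$, and $\nu(z)\le C_\eta\tau^{-1}(F_1(z_1)+F_1(z_2))$. Hence $\|K^{\tau'}\nu\|_\infty\le C_\eta/(\tau(\tau'+1))$ for $\tau'\le\tau$. Write $U_{\tau'}=K^{\lceil\tau'/2\rceil}U_{\lfloor\tau'/2\rfloor}$ and apply Jensen's inequality to obtain
$$\|U_{\tau'}f\|_{L^4(\nu)}\le C_\eta\varepsilon\,\tau^{-1/4}(\tau'+1)^{-3/4}.$$
Summing over $\tau'<\tau$ gives $\|(I-K^\tau)f\|_{L^4(\nu)}\le C_\eta\varepsilon$. Hölder and (17) yield (20).

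**Step 3: The response at one scale.** Suppose that $\tau\to\infty$ and $\tau/N\to0$. We claim that
$$\mathbb E\,\big\|g_{\tau,0}-\varepsilon\,T'(\gamma)\,K_\tau\,e^{2V_\tau}/m_\tau^2\big\|_2^2=o(\varepsilon^2/\tau^2). \tag{21}$$
Use (5) at $j=0$, with $\Psi=e^{h-K^\tau h(0)}/m_\tau$, and call its second term $\mathcal R(f)$. We first show that
$$\tau\sup_{[f]_4\le1}|\mathcal R(f)|\to0\quad\text{in }L^1. \tag{22}$$

Estimate (6) holds with $C$ in place of $C\delta_0$, and its last factor is at most $C\tau^{-1/2}|z|^{1/2}$. So the left side of (22) is bounded. Moreover, shifts with $|z|\notin[\eta\tau,\tau/\eta]$ contribute at most $C\eta^{1/4}$ to it.

For each remaining shift, $|\Delta_zK_\tau|\le C_\eta\omega_\tau$. Tile the torus by boxes with sides comparable to $\eta'\tau$, and replace $\Delta_zf$ by its box averages. By Lemma 3(a), the error has $4$-norm at most $C(\eta'\tau)^{1/2}$, and the averages are bounded by $C_{\eta,\eta'}$. The inner sum in (5) is therefore at most
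$$C_\eta\sqrt{\eta'}+C_{\eta,\eta'}\sum_{\rm boxes}\Big|\sum_{i\in\rm box}E_z(i)\,\Delta_zK_\tau(i)\Big|,$$
a bound that does not involve $f$.

By Lemma 2 and Cauchy–Schwarz, boxes farther than $D\tau$ from the origin contribute at most $C_\eta D^{-1/2}$ to the sum over boxes. There are boundedly many other boxes. On each, Lemma 2, (17) and (18) let us replace $\Psi$ by $e^{V_\tau}/m_\tau$ with an $L^1$ error $o(1)$. By (19) with $t=1$, the expected absolute value of the box sum is then at most
$$C_\eta\big|\operatorname{Cov}(e^{V_\tau(0)},e^{V_\tau(z)})\big|+o(1).$$
Sum against $\tau K(z)$ and apply (20). Letting $n\to\infty$, then $D\to\infty$, then $\eta'\to0$, and finally $\eta\to0$ proves (22).

Now apply (5) to $f=Dh[\xi]$, with $\|\xi\|_2=1$. By (8) and (22), the remainder is $o(\varepsilon/\tau)$ in $L^2$, uniformly in $\xi$. The term $\dot\mu w$ in (7) contributes $O(\varepsilon/N)=o(\varepsilon/\tau)$. What remains is $\langle\mu T'(\gamma)K_\tau\Psi^2,\xi\rangle$.

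We may replace $\mu$ by $\varepsilon$. We may also replace $\Psi$ by $e^{V_\tau}/m_\tau$, treating near and far sites as above and using $\tau^2K_\tau^2\le C\omega_\tau$. This proves (21).

**Step 4: Summing the scales.** For $s\in(0,1]$ and $t\in[0,1]$, put $W_s=V_{\lceil N^s\rceil}(0)$ and
$$\Gamma(s,t)=\langle\nabla W_s(\gamma),\nabla W_s(\gamma^t)\rangle,\qquad M_n(s,t)=\frac{\mathbb Ee^{2W_s+2\tilde W_s}}{(\mathbb Ee^{W_s})^4}.$$
Let $u(t)=\operatorname{Cov}(w(0),\tilde w(0))/\kappa^2$. Then $u(0)=0$ and $u(1)=1$. By (4), $\kappa^2u'(t)=\mathbb E\,T'(\gamma(0))T'(\gamma^t(0))$, which is positive and bounded.

Expand $\Gamma$ as a sum over pairs $\tau,\tau'<N^s$. By (9), pairs whose ratio is below $\eta$ contribute $O(\eta^{1/3})$. Pairs whose larger index lies outside $[\log N,N/\log N]$ contribute $o(1)$.

For the remaining pairs, say with $\tau'\le\tau=N^{s'}$, equations (18), (19) and (21) give
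$$\langle g_{\tau,0},\tilde g_{\tau',0}\rangle=\varepsilon^2\kappa^2u'(t)\,M_n(s',t)\,K_{\tau+\tau'}(0)+o(\varepsilon^2/\tau^2)$$
in $L^1$. The error is uniform, because Step 3 applies along every sequence of such scales.

The Fourier series gives $F_\tau(0)\sim2b/\tau$ for $1\ll\tau\ll N$, so $K_{\tau+\tau'}(0)\sim4\rho/(\tau+\tau')^2$. Also $2\sum_{\tau'\le\tau}(\tau+\tau')^{-2}\sim1/\tau$ and $4\rho\kappa^2\varepsilon^2\log N=\theta_n$. Summing, and letting $\eta\to0$, we obtain
$$\Gamma(s,t)=\theta\,u'(t)\int_0^sM_n(s',t)\,ds'+o(1)\quad\text{in }L^1. \tag{23}$$
In particular, $\Gamma(s,t)$ is asymptotically deterministic. By (10), it is also bounded.

**Step 5: The limiting law.** Let $X$ be a fixed linear combination of $W_s$ and $\tilde W_s$, viewed as a function of $(\gamma,\gamma')$. Apply (4), with correlation one, to $X$ and $e^{\mathrm ixX}$. The inner products of gradients that arise are linear combinations of copies of $\Gamma(s,t')$ and $\Gamma(s,tt')$. By (23) and bounded convergence,
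$$\mathbb E[Xe^{\mathrm ixX}]=\mathrm ix\operatorname{Var}(X)\,\mathbb Ee^{\mathrm ixX}+o(1),$$
locally uniformly in $x$. This is the differential equation of a Gaussian characteristic function. Hence every subsequential limit of $(W_s,\tilde W_s)$ is centered Gaussian.

Put $c_n(s,t)=\mathbb EW_s\tilde W_s$. By (17), the required moments converge along these subsequences, so
$$M_n(s,t)=\exp\big(2c_n(s,1)+4c_n(s,t)\big)+o(1).$$
Substituting into (23) and integrating with (4) gives
$$c_n(s,t)=\theta\int_0^s\!\!\int_0^te^{2c_n(s',1)+4c_n(s',t')}\,u'(t')\,dt'\,ds'+o(1).$$
Direct differentiation shows that the equation without the error term is solved by
$$c(s,t)=-\tfrac12\log\Big(1-u(t)\big(1-\sqrt{1-4\theta s}\big)\Big).$$

Let $e(s,t)=\limsup|c_n(s,t)-c(s,t)|$ and $E(s)=e(s,1)+\int_0^1e(s,t)\,dt$. All these functions are bounded, so Fatou's lemma gives $E(s)\le C\int_0^sE(s')\,ds'$. By Gronwall's inequality, $E=0$. Therefore
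$$c_n(1,1)\to\varsigma^2:=-\tfrac14\log(1-4\theta).$$

By (18), $h(0)$ converges in distribution to $\mathcal N(0,\varsigma^2)$. Applying (19) with $\tau=N$ and $\nu=1/n$ gives the convergence of the empirical distribution. It also gives
$$\cos^2\angle(\hat\alpha,\alpha)=\frac{(\operatorname{avg}we^h)^2}{\operatorname{avg}w\cdot\operatorname{avg}we^{2h}}\to e^{-\varsigma^2}=(1-4\theta)^{1/4}$$
in probability. □

### Corollary 4

*Proof.* With probability tending to one, every entry of the sample covariance is within $C\sqrt{\log n/k}$ of its population value. The Dirichlet kernel bound shows that the absolute row sums of $P$ are at most $C(\log n)^d$. Hence
$$\|k^{-1}\mathbf C^\top\mathbf C-Q\|=o(1/N)$$
with probability tending to one. By (1), the unit vector $f$ proportional to $A^{-1}\hat\alpha_k$ then satisfies $f^\top Hf=o(1/N)$. The proof of Theorem 2 covers such vectors, which gives the second case.

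In the other two cases, $\mathbb P(\mathcal G)\to1$ by (13). It suffices to show that $Q$ has spectral gap at least $c/N$ on $\mathcal G$, since then $\angle(\hat\alpha_k,\hat\alpha)\to0$.

Write the second eigenvector of $Q$ as $A\psi f$. Then $H(\psi f)=\Delta\,w\psi f$, where $\Delta$ is comparable to the gap, and $\sum w\psi^2f=0$. Lemma 3, with $v=\Delta\,wf$ and $p=2$, gives
$$\|f-f_\Lambda\|_2\le\sqrt n\,\|f\|_*\le CN\Delta\|f\|_2 .$$
On $\mathcal G$ we have $\operatorname{avg}\psi^2\ge1$ and $\operatorname{avg}\psi^4\le C$. The orthogonality relation therefore gives $\|f\|_2\le C\|f-f_\Lambda\|_2$. Thus $\Delta\ge c/N$. □
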